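# Set Squeezing Procedure for Chance-Constrained Programming: A Short Proof and a Corrected Continuity Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The set squeezing procedure of He and Wu minimizes a convex objective under a continuously distributed chance constraint by alternating quantile evaluation with robust optimization. Their main theorem has two parts. The objective values converge if they are bounded below, and a fixed point with a continuous worst-case constraint function is locally optimal or makes the chance constraint tight. This paper derives the second part from one inequality and strengthens local optimality to global optimality. The same inequality covers limits of the iterates, provided that the subproblems are solved to local optimality and the worst-case functions are equicontinuous at the limit. Continuity alone is shown to be insufficient for such limits. For quadratically perturbed constraints, the published sufficient conditions for continuity are false as stated. It is proved, without the S-lemma, that bounded support or a definite quadratic part at the limit is sufficient.**

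***Index Terms*—Chance-constrained programming, set squeezing procedure, robust optimization, quadratic perturbation.**

## I. Introduction

A constraint with uncertain data can be enforced over a prescribed set of data, as in robust optimization [1], or with a prescribed probability, as in chance-constrained programming (CCP). The second formulation is usually hard to solve and is often replaced by a conservative approximation [2]. A simple fact links the two: a decision that is robust over a set of probability $1-p$ has outage probability at most $p$.

Several methods use this fact and differ in their choice of the set. It underlies the confidence method for quantile optimization [3]. Hong, Huang and Lam [4] rebuild the set from the constraint function at an initial solution, while Rao *et al.* [5] tune the size of an ellipsoid by bisection. The set squeezing procedure rebuilds the set at every iteration. He and Wu introduced it for beamforming in [6] and analyzed it for general CCP in [7]. No other proof of their general result is known to us.

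The main theorem of [7] consists of its Lemmas 1 and 2: the procedure converges, and under a continuity hypothesis its limit solution is a local optimum or a boundary solution. The proof passes through two families of feasible subsets, their inclusions, and an interior-point theorem. Theorem 3 of [7] then addresses the continuity hypothesis for quadratic constraints, using two versions of the S-lemma, continuity of eigenvalues, and upper and lower semicontinuity.

This paper gives a direct argument. Unless the objective is already at its unconstrained minimum, the slack left by the quantile step is bounded by an increment of the worst-case constraint function, and this increment tends to zero. The underlying observation, that slack and continuity leave room to move, is due to He and Wu. Writing it as an inequality removes the intermediate results and also allows passage to a limit.

Three terms of the main theorem are given the meanings they have in the proofs in [7]:

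1) "Convergence" is convergence of the objective values.
2) A "boundary solution" has outage probability exactly $p$.
3) The "limit solution" is a fixed point, that is, a local solution of the subproblem built from itself.

With these meanings, the theorem is proved here with no additional hypothesis and with a stronger conclusion. It is false if the terms are taken to mean, respectively, convergence of the iterates, a topological boundary point, or an arbitrary limit of the iterates. Theorem 3 of [7] is also false as stated, so only a corrected version is proved. That version covers bounded supports and definite quadratic parts.

Section II proves the main theorem, and Section III treats quadratic perturbations. Section IV gives the counterexamples, and Section V concludes.

*Notation:* Vectors lie in finite-dimensional real or complex spaces. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $(\cdot)^H$ is the conjugate transpose. A Hermitian matrix is called definite if it is positive definite or negative definite.

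## II. Set Squeezing Procedure and Its Optimality

### A. Problem and Procedure

For $0<p<1$, consider

$$
\min_{\mathbf w}\ h(\mathbf w)\quad\text{s.t.}\quad P(\mathbf w)\triangleq\Pr\{g(\mathbf w,\mathbf x)\le 0\}\ge 1-p. \tag{1}
$$

Here $h$ is real-valued and convex, hence continuous, $g$ is continuous, and the random vector $\mathbf x$ has support $\mathcal X_0$. The feasible set is denoted by $\mathcal W_0$. As in [7], $g(\mathbf w,\mathbf x)$ is assumed to have a continuous distribution function for each feasible $\mathbf w$. Differentiability of $g$ is not needed.

A run of the procedure starts at a feasible $\mathbf w_1$ and repeats two steps.

- ***P-step***: Choose $q_i\le0$ with $\Pr\{g(\mathbf w_i,\mathbf x)\le q_i\}=1-p$, which is possible when $\mathbf w_i$ is feasible. Put

$$
\mathcal X_i=\{\mathbf x\in\mathcal X_0\mid g(\mathbf w_i,\mathbf x)\le q_i\},\qquad
s_i(\mathbf w)=\sup_{\mathbf x\in\mathcal X_i}g(\mathbf w,\mathbf x). \tag{2}
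$$

- ***O-step***: Choose $\mathbf w_{i+1}$ in $\mathcal W_i=\{\mathbf w\mid s_i(\mathbf w)\le0\}$ with $h(\mathbf w_{i+1})\le h(\mathbf w_i)$.

An O-step is *locally optimal* if $\mathbf w_{i+1}$ is a local minimizer of $h$ on $\mathcal W_i$.

*Definition 1:* A point $\mathbf w^\star$ is *tight* if $P(\mathbf w^\star)=1-p$. A feasible $\mathbf w^\star$ is a *fixed point* if a P-step at $\mathbf w^\star$ produces $q^\star$ and $s^\star$ such that $\mathbf w^\star$ locally minimizes $h$ on $\{\mathbf w\mid s^\star(\mathbf w)\le0\}$.

*Definition 2:* The functions $s_i$ are *equicontinuous at* $\mathbf w^\star$ if, for every $\varepsilon>0$, there is a neighborhood $\mathcal N$ of $\mathbf w^\star$ on which $s_i$ is finite and $|s_i(\mathbf w)-s_i(\mathbf w^\star)|<\varepsilon$ for all large $i$.

For a constant sequence of functions, Definition 2 is ordinary continuity at $\mathbf w^\star$.

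### B. The Main Theorem

Parts (a) and (b)(i) below contain Lemmas 1 and 2 of [7]. Part (b)(ii) is the extension to limits.

*Theorem 1:* Under the assumptions of Section II-A, the following statements hold.

(a) The iterates are feasible and $h(\mathbf w_i)$ is nonincreasing. These values converge if $h$ is bounded below or $\mathcal W_0$ is compact.

(b) Suppose that one of the following conditions holds:

- (i) $\mathbf w^\star$ is a fixed point and $s^\star$ is continuous at $\mathbf w^\star$.
- (ii) $\mathbf w_i\to\mathbf w^\star$, the O-steps are locally optimal, and the $s_i$ are equicontinuous at $\mathbf w^\star$.

Then $\mathbf w^\star$ is feasible, and it is tight or minimizes $h$ over the whole space. In the latter case it is a global optimum of (1).

*Proof:* (a) By (2),

$$
s_i(\mathbf w_i)\le q_i\le0, \tag{3}
$$

so $\mathbf w_i\in\mathcal W_i$ and the O-step is possible. Each point of $\mathcal W_i$ satisfies $g\le0$ on a set of probability $1-p$, so it is feasible. The values $h(\mathbf w_i)$ are nonincreasing by construction, and either hypothesis bounds them below.

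(b) In case (i), use the constant run $\mathbf w_i=\mathbf w^\star$, $q_i=q^\star$, which satisfies (ii). Suppose that $\mathbf w^\star$ does not minimize $h$. Then neither does $\mathbf w_{i+1}$, because $h(\mathbf w_{i+1})\ge h(\mathbf w^\star)$. By convexity, there are points with smaller objective value arbitrarily near $\mathbf w_{i+1}$. By local optimality, those near enough lie outside $\mathcal W_i$. Choose one of them, $\mathbf u_i$, within distance $1/i$ of $\mathbf w_{i+1}$. Then $s_i(\mathbf u_i)>0$, and (3) gives

$$
0\le -q_i< s_i(\mathbf u_i)-s_i(\mathbf w_i). \tag{4}
$$

Both $\mathbf u_i$ and $\mathbf w_i$ tend to $\mathbf w^\star$, so equicontinuity yields $q_i\to0$. In case (i) this means $q^\star=0$, so $\mathbf w^\star$ is tight and the proof is complete.

In case (ii), it remains to take limits of probabilities. If $g(\mathbf w_i,\mathbf x)\le0$ infinitely often, then $g(\mathbf w^\star,\mathbf x)\le0$. Fatou's lemma therefore gives $P(\mathbf w^\star)\ge\limsup_i P(\mathbf w_i)\ge1-p$. Thus $\mathbf w^\star$ is always feasible, and $g(\mathbf w^\star,\mathbf x)\ne0$ almost surely. When $q_i\to0$, bounded convergence now gives

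$$
P(\mathbf w^\star)=\lim_i\Pr\{g(\mathbf w_i,\mathbf x)-q_i\le0\}=1-p. \qquad\blacksquare
$$

Part (a) is the usual descent argument, as in [4], [6], [7].

*Remark 1:* Theorems 1 and 2 of [7] were not used. They follow from (3) when "interior point of $\mathcal W_0$" is read as $P(\mathbf w)>1-p$, as it is in [7]. Indeed, if $P(\mathbf w_i)>1-p$, then $s_i(\mathbf w_i)\le q_i<0$, so continuity of $s_i$ makes $\mathcal W_i$ a neighborhood of $\mathbf w_i$. If $\mathbf w_i$ is also a boundary point of $\mathcal W_{i-1}$, this neighborhood meets both $\mathcal W_{i-1}$ and its complement.

## III. Continuity Under Quadratic Perturbation

Now let

$$
g(\mathbf w,\mathbf x)=\mathbf x_e^H\mathbf A(\mathbf w)\mathbf x_e,\qquad \mathbf x_e=[\mathbf x^T,1]^T, \tag{5}
$$

where $\mathbf A(\mathbf w)$ is Hermitian and continuous in $\mathbf w$. Let $\mathbf Q(\mathbf w)$ be the upper-left block of $\mathbf A(\mathbf w)$, so that $\mathbf x^H\mathbf Q(\mathbf w)\mathbf x$ is the quadratic part of $g$.

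### A. Sufficient Conditions

*Theorem 2:* Let $g$ have the form (5), and let the functions $s_i$ be built by P-steps at feasible points $\mathbf w_i$.

(a) If $\mathcal X_0$ is bounded or $\mathbf Q(\mathbf w_i)\succ0$, then $s_i$ is finite and continuous everywhere.

(b) If $\mathbf w_i\to\mathbf w^\star$, and $\mathcal X_0$ is bounded or $\mathbf Q(\mathbf w^\star)$ is definite, then the $s_i$ are equicontinuous at $\mathbf w^\star$.

*Proof:* For any nonempty set $\mathcal Y$ in the ball $\|\mathbf x\|\le R$,

$$
\Big|\sup_{\mathbf x\in\mathcal Y}g(\mathbf w,\mathbf x)-\sup_{\mathbf x\in\mathcal Y}g(\mathbf u,\mathbf x)\Big|
\le(1+R^2)\,\|\mathbf A(\mathbf w)-\mathbf A(\mathbf u)\|, \tag{6}
$$

because the same bound holds for each $\mathbf x\in\mathcal Y$. In (a), the set $\mathcal X_i$ is bounded, so (6) applies.

For (b), it suffices to confine the supremum in (2) to one ball, for all large $i$ and all $\mathbf w$ near $\mathbf w^\star$. This is immediate if $\mathcal X_0$ is bounded. If $\mathbf Q(\mathbf w^\star)$ is definite, there are a compact neighborhood $\mathcal N$ of $\mathbf w^\star$ and constants $c,C>0$ such that

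$$
\pm g(\mathbf w,\mathbf x)\ge c\|\mathbf x\|^2-C\qquad\text{for all }\mathbf w\in\mathcal N\text{ and all }\mathbf x,
$$

where the sign is that of $\mathbf Q(\mathbf w^\star)$.

With the plus sign, $c\|\mathbf x\|^2\le C$ on $\mathcal X_i$ as soon as $\mathbf w_i\in\mathcal N$.

With the minus sign, fix a ball of probability greater than $p$, and let $M$ bound $|g|$ on the product of $\mathcal N$ and this ball. Every $\mathcal X_i$ has probability $1-p$ and so meets the ball. Hence $s_i\ge-M$ on $\mathcal N$. Points with $c\|\mathbf x\|^2>C+M+1$ have $g<-M-1$ and do not affect the supremum. $\blacksquare$

Inequality (6) is the standard bound for a supremum over a bounded set, an elementary case of the maximum theorem [8]. Theorems 1 and 2 together give the following result.

*Corollary 1:* Let $g$ have the form (5), and let a run with locally optimal O-steps converge to $\mathbf w^\star$. If $\mathcal X_0$ is bounded or $\mathbf Q(\mathbf w^\star)$ is definite, then $\mathbf w^\star$ is tight or is a global optimum of (1).

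### B. Sharpness for Full Support

Applied to a constant sequence, Theorem 2(b) shows that $s_i$ is continuous at $\mathbf w_i$ whenever $\mathbf Q(\mathbf w_i)$ is definite. For full support, no weaker condition on $g(\mathbf w_i,\cdot)$ alone guarantees this.

*Proposition 1:* Let $g$ have the form (5), let $\mathcal X_0$ be the whole space, and let $\mathbf w_i$ be feasible with $\mathbf Q(\mathbf w_i)$ not definite. Then

$$
\tilde g(\mathbf w,\mathbf x)=g(\mathbf w_i,\mathbf x)+\|\mathbf w-\mathbf w_i\|^2\|\mathbf x\|^2
$$

agrees with $g$ at $\mathbf w_i$, but its supremum over $\mathcal X_i$ is $+\infty$ for every $\mathbf w\ne\mathbf w_i$.

*Proof:* Take $\mathbf y\in\mathcal X_i$ and $\mathbf d\ne\mathbf 0$ with $\mathbf d^H\mathbf Q(\mathbf w_i)\mathbf d=0$. Then $g(\mathbf w_i,\mathbf y+t\mathbf d)$ is affine in the real variable $t$. After changing the sign of $\mathbf d$ if necessary, it is nonincreasing. The ray $\mathbf y+t\mathbf d$, $t\ge0$, therefore lies in $\mathcal X_i$, and $\tilde g(\mathbf w,\cdot)$ grows quadratically along it. $\blacksquare$

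## IV. Counterexamples and Discussions

Each example below has a convex objective that is bounded below, a continuously differentiable $g$, and a continuous density. Write $\mathbf x=[\xi,\eta]^T$.

### A. The Published Continuity Conditions

Theorem 3 of [7] asserts that $s_i$ is continuous for quadratic $g$ in two cases: when $\mathcal X_0$ is unbounded, and when its boundary is described by a real-valued quadratic function in complex space. Both assertions fail for the beamforming gain constraint in the introduction of [7], with zero channel estimate.

Let $\mathbf w=[\alpha,\beta]^T$ and $\mathbf x$ lie in $\mathbb C^2$, and put

$$
g(\mathbf w,\mathbf x)=1-|\mathbf w^H\mathbf x|^2 .
$$

Take a density proportional to $e^{-\|\mathbf x\|^2}$ or to $\max\{\|\mathbf x\|^2-1,0\}\,e^{-\|\mathbf x\|^2}$. The first has support $\mathbb C^2$, and the second has support $\{\|\mathbf x\|^2\ge1\}$. Define $r>0$ by $\Pr\{|\xi|^2\ge r\}=1-p$. By unitary invariance, $P(\mathbf w)>1-p$ whenever $r\|\mathbf w\|^2>1$.

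Start at $\mathbf w_1=[a,0]^T$, where $a>0$ and $ra^2>1$. Then

$$
q_1=1-ra^2<0,\qquad \mathcal X_1=\{\mathbf x\in\mathcal X_0\mid|\xi|^2\ge r\}.
$$

If $\beta\ne0$, the equation $\mathbf w^H\mathbf x=0$ has solutions with $|\xi|$ arbitrarily large, and these lie in $\mathcal X_1$. Hence $s_1(\mathbf w)=1$ whenever $\beta\neq0$, whereas $s_1(\mathbf w_1)<0$. Thus $s_1$ is discontinuous at $\mathbf w_1$.

The optimality conclusion fails as well. For $h(\mathbf w)=|\alpha-a|^2+|\beta-1|^2$, the point $\mathbf w_1$ is the unique minimizer on $\mathcal W_1\subseteq\{\beta=0\}$, so the procedure never moves. Yet all nearby points are feasible, and $\mathbf w_1$ is neither tight nor locally optimal for (1).

The faulty step in Appendix A of [7] equates $s_i$ with an eigenvalue function because the two describe the same set $\mathcal W_i$. Functions with the same zero sublevel set need not be equal.

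A related statement does hold for every support. The normalized function

$$
\sup_{\mathbf x\in\mathcal X_i}\frac{g(\mathbf w,\mathbf x)}{1+\|\mathbf x\|^2}
$$

has zero sublevel set $\mathcal W_i$, and it is continuous by the argument for (6), with constant one. This normalization is the familiar homogenization of semi-infinite programming [9]. It cannot replace $s_i$ in (4), because it may vanish at $\mathbf w_i$ although $q_i<0$, as it does in this example.

### B. A Limit That Is Not a Fixed Point

Equicontinuity in Theorem 1(b)(ii) cannot be weakened to continuity, even for quadratic $g$ and exact O-steps. Let $\xi,\eta$ be independent centered real Gaussian variables, scaled so that $\Pr\{\xi^2\ge4\}=1-p$. For $w\in\mathbb R$, put $w_+=\max\{w,0\}$ and

$$
g(w,\mathbf x)=1-\xi^2-w_+^2\eta^2,\qquad h(w)=(w+1)^2 .
$$

Since $P(w)\ge\Pr\{\xi^2\ge1\}>1-p$, every point is feasible and none is tight. The P-step gives $q_i=1-r_i$ with $r_i\ge4$. If $w_i\le0$, then $s_i\equiv-3$. If $w_i>0$, minimizing $\xi^2+w_+^2\eta^2$ subject to $\xi^2+w_i^2\eta^2\ge r_i$ gives

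$$
s_i(w)=1-r_i\min\{1,\,w_+^2/w_i^2\},\qquad \mathcal W_i=[\,w_i/\sqrt{r_i},\,\infty).
$$

So the P-step produces a continuous function at every point. From $w_1=1$, exact O-steps give $0<w_{i+1}=w_i/\sqrt{r_i}\le w_i/2$. The limit $0$ is neither tight nor locally optimal. This is an instance of jamming, which is known to occur when an iteration map is not closed [10].

### C. The Meaning of Boundary and Convergence

Let $p=1/2$, let $\mathbf x$ have a rotation-invariant density whose support is the unit disc of $\mathbb R^2$, and put

$$
g(w,\mathbf x)=\xi\cos w+\eta\sin w,\qquad w\in\mathbb R .
$$

Then $P\equiv1/2$, so $\mathcal W_0=\mathbb R$ has no topological boundary. Each $\mathcal X_i$ is a half-disc, each $s_i$ is continuous, and $\mathcal W_i=w_i+2\pi\mathbb Z$.

For $h(w)=w^2$, the point $1$ is a fixed point that is tight but not locally optimal for (1). Hence "boundary solution" cannot mean a topological boundary point. For $h\equiv0$, a run may alternate between $1$ and $1+2\pi$. Hence the iterates themselves need not converge.

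## V. Conclusion

The optimality theorem for the set squeezing procedure follows from inequality (4). For a convex objective and a continuously distributed constraint, a fixed point with a continuous worst-case function is tight or globally optimal. The same holds for the limit of a run with locally optimal O-steps under equicontinuity. For quadratic constraints, inequality (6) supplies equicontinuity when the support is bounded or the quadratic part at the limit is definite.

Singular or indefinite quadratic parts on unbounded supports require a separate argument. These include the Gaussian transceiver design of [7] with fewer data streams than transmit antennas, about which no claim is made here.
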